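# Conformal Re-Pairing for Optimal Prediction Sets with Exact Feature- and Label-Conditional Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction set with correct average coverage can still fail for particular inputs or for particular outcomes. Highest-density sets address only the first failure, even when the density is known. We introduce CLOVE (*Coverage given Labels Or coVariates, Exactly*), which re-pairs features with labels and replaces the conformal quantile by a linear program. Its marginal coverage is exactly $1-\alpha$ for all exchangeable data. Its coverage given the feature and its coverage given the label are both exactly $1-\alpha$, at every sample size, throughout a semiparametric model with arbitrary marginals and unknown interaction coefficients. With as many as $o(n/\log n)$ coefficients, its expected size approaches the smallest possible under the two constraints. We prove that the convergence rate is optimal up to logarithms. With spline features, both conditional errors are $o(n^{-1/2})$ for every sufficiently smooth positive density on a cube, while the size remains asymptotically optimal. Labels may have any dimension.

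**Table 1:** Guarantees beyond distribution-free marginal coverage.

| METHOD | GIVEN THE FEATURE | GIVEN THE LABEL | SIZE BENCHMARK |
|---|---|---|---|
| SPICE-ND (Diamant et al., 2023) | no | no | marginal oracle |
| SPICE-HPD (Diamant et al., 2023) | asymptotic; exact if the density is known | no | feature-conditional oracle |
| Kandinsky (Bairaktari et al., 2025) | finitely many groups | finitely many groups | none |
| CLOVE | exact in model (3) | exact in model (3) | oracle for both constraints |

## 1 INTRODUCTION

A forecast of medical cost should be reliable for each kind of patient. It should also be reliable for the patients whose costs turn out to be large. The first requirement conditions on the features and the second on the label.

Diamant et al. (2023) bring these requirements together. They design SPICE-HPD for the first and evaluate it on the second. At nominal coverage $0.90$, its coverage in the worst label bin averages $0.68$, the best result in their comparison.

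A perfect density model would not generally close this gap. Take a standard bivariate normal pair with correlation $0<\varrho<1$. The highest-density interval has fixed width and center $\varrho x$. Given $Y=y$, the residual $Y-\varrho X$ has fixed variance and mean $(1-\varrho^2)y$. Label-conditional coverage therefore tends to zero as $|y|$ grows.

We ask whether one method can meet both requirements exactly, from finite data, with sets of nearly minimal size.

### 1.1 Conformal Prediction Background

Features and labels lie in standard Borel spaces. The size of a label set is $|C|=\mu(C)$ for a fixed probability measure $\mu$, such as volume on a unit cube. The pairs $(X_i,Y_i)$, $i<n$, are calibration data, and $(X_n,Y_n)$ is the test pair. We assume $n\ge2$ and $0<\alpha<1$, and write $\tau=1-\alpha$.

Conformal methods control the marginal probability $\mathbb P[Y_n\in\mathcal C(X_n)]$. We want the stronger identities

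$$
\mathbb P[Y_n\in\mathcal C(X_n)\mid X_n]=\tau,\qquad
\mathbb P[Y_n\in\mathcal C(X_n)\mid Y_n]=\tau\qquad\text{a.s.}\tag{1}
$$

The probabilities include the calibration data and any randomization. Under (1), coverage survives any absolutely continuous covariate shift or label shift of the test pair. With continuous features, informative sets cannot satisfy even the first identity for all distributions (Vovk, 2012; Lei and Wasserman, 2014). Some model is therefore needed.

### 1.2 Desiderata

Returning every label with probability $\tau$ satisfies (1), so size is essential. Our benchmark is an oracle that knows the law $P$ and includes $y$ at $x$ with probability $\varphi(x,y)$:

$$
V(P)=\inf\Big\{\iint\varphi\,dP_X\,d\mu:\ 0\le\varphi\le1,\ \ \mathbb E[\varphi\mid X]=\mathbb E[\varphi\mid Y]=\tau\Big\}.\tag{2}
$$

The oracle's sets may have any shape. Our contributions are:

- A method that satisfies (1) in a large semiparametric model and keeps exact marginal coverage outside it (Theorem 1).
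- A finite-sample comparison of its size with $V(P)$, without smoothness, margin or spectral-gap assumptions (Theorem 2).
- A nonparametric guarantee for spline features (Corollary 1).
- Lower bounds for every exactly valid method, matching our rate up to logarithms (Theorem 3).

## 2 Coverage given Labels Or coVariates, Exactly (CLOVE)

### 2.1 Overview

CLOVE has three components:

1. A model of how features and labels are associated, with both marginals left free.
2. A sampler that hides the observed pairing among other pairings of the same features and labels.
3. A linear program that accepts a fraction $\tau$ of the pairs at each feature, at each label, and in each pairing.

### 2.2 The Association Model

Fix measurable functions $\kappa(x,y)>0$ and $T(x,y)\in\{0,\dots,Q\}^r$. They may be trained on independent data. The model $\mathcal M$ consists of all probability laws

$$
P(dx,dy)=\kappa(x,y)\,e^{\theta\cdot T(x,y)}\,\nu_1(dx)\,\nu_2(dy),\tag{3}
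$$

where $\theta\in\mathbb R^r$ and the $\sigma$-finite measures $\nu_1,\nu_2$ are unknown and unrestricted. Three examples show its scope.

- If $r=0$ and $\kappa$ is a positive SPICE density, (3) allows arbitrary simultaneous reweighting of features and labels.
- If $T$ is the tensor product of a fixed-point encoder output and the label-bin indicators, (3) contains the histogram baseline of Diamant et al. (2023) with every possible last layer.
- If $T$ is a rounded spline basis, (3) approximates any smooth interaction (Section 2.6).

Our complexity measure is

$$H=r\log(nQ+1),$$

which bounds the entropy of $\sum_{i\le n}T(X_i,Y_i)$.

### 2.3 Building the Prediction Set

Fix an integer $B\ge1$, a cap $W\ge1$, and an estimate $\hat g\ge0$ of the marginal label density, obtained from independent data. To decide whether a candidate belongs to $\mathcal C(X_n)$, substitute it for $Y_n$ and proceed as follows.

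**Step 1: Separate features from labels.** Draw independent uniform permutations $\sigma,\pi^*$ of $[n]=\{1,\dots,n\}$. Put $x_i=X_{\sigma(i)}$ and $y_{\pi^*(i)}=Y_{\sigma(i)}$. Thus $\pi^*$ is the observed pairing, and the test feature is in row $i^*=\sigma^{-1}(n)$. Let $\mathcal S$ consist of the two lists and the total $t=\sum_iT(X_i,Y_i)$.

**Step 2: Re-pair.** Define a law on permutations by

$$
\Pi(\pi)\ \propto\ \prod_i\kappa(x_i,y_{\pi(i)})\cdot\mathbf 1\Big\{\sum_iT(x_i,y_{\pi(i)})=t\Big\}.
$$

Choose $b^*$ uniformly in $[B]$ and set $\pi_{b^*}=\pi^*$. Draw the other $\pi_b$ independently from $\Pi$. Let $\hat M_{ij}$ be the fraction of indices $b$ with $\pi_b(i)=j$.

**Step 3: Balance.** Assign the costs

$$
w(b,i)=\min\Big\{W,\ \frac1{n\hat M_{ij}\,\hat g(y_j)}\Big\},\qquad j=\pi_b(i).
$$

Minimize $\sum_{b,i}w(b,i)\varphi(b,i)$ over $\varphi\in[0,1]^{B\times n}$ subject to

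$$
\frac1B\sum_b\varphi(b,i)=\tau,\qquad
\frac1B\sum_b\varphi(b,\pi_b^{-1}(j))=\tau,\qquad
\frac1n\sum_i\varphi(b,i)=\tau\tag{4}
$$

for every $i$, every $j$ and every $b$, respectively. The constant array $\tau$ is feasible. Take the minimizer of least Euclidean norm.

**Step 4: Decide.** Include the candidate with probability $\varphi(b^*,i^*)$.

The method never estimates $\theta$ or integrates over the label space.

### 2.4 Exact Coverage

**Theorem 1.** *For every $n,B,W$ and $\hat g$:*

1. *If the pairs are exchangeable, then $\mathbb P[Y_n\in\mathcal C(X_n)]=\tau$.*
2. *If they are i.i.d. from any $P\in\mathcal M$, then both identities in (1) hold.*
3. *If they are i.i.d. from $P\propto e^{\chi}P'$, where $P'\in\mathcal M$ and $|\chi|\le\varepsilon$, then both conditional probabilities are almost surely within $\varepsilon\sqrt n/2$ of $\tau$.*

The proof is in Appendix A.1.

**Remark 1.** Validity does not require a sampler that has mixed. Take any Markov kernel that is determined by $\mathcal S$ and reversible for $\Pi$. Apply it to $\pi^*$ to obtain $\pi_0$, and generate the other $\pi_b$ by independent applications to $\pi_0$. Theorem 1 still holds. This device is due to Besag and Clifford (1989).

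### 2.5 Optimal Size

Let $f(y\mid x)$ and $g(y)$ be the conditional and marginal label densities with respect to $\mu$. Put $c(x,y)=f(y\mid x)/g(y)$, so that $\mathbb E\log c$ is the mutual information. Define

$$
\Phi(z)=\log(1+z)+z\log(1+1/z),\qquad
\delta_n=\frac Hn+\mathbb E\,\Phi\Big(\frac{c(X,Y)}n\Big).
$$

**Theorem 2.** *Let the pairs be i.i.d. from $P\in\mathcal M$, with $f>0$ and finite mutual information. Take $B=n^2$ and suppose $\delta_n\le1$. For every $\Gamma\ge1$,*

$$
\begin{aligned}
\mathbb E|\mathcal C(X_n)|\le V(P)&+C_\alpha W\Big(\Gamma\sqrt{\delta_n}\,\log\frac e{\delta_n}+P(c>\Gamma)\Big)\\
&+2W\|\hat g-g\|_{L^1(\mu)}+\mathbb E(1/f-W)_+ ,
\end{aligned}
$$

*where $C_\alpha$ depends only on $\alpha$.*

The proof occupies Appendices A.2–A.4. An entropy argument shows that the re-paired labels at a typical feature follow its true conditional law. A deterministic argument then shows that nearly balanced arrays can be balanced exactly at little cost.

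Finite mutual information gives $\mathbb E\Phi(c/n)\to0$ by dominated convergence. Hence, if $H=o(n)$ and $\hat g$ is consistent,

$$\limsup_n\mathbb E|\mathcal C(X_n)|\le V(P)+\mathbb E(1/f-W)_+ .$$

The last term vanishes as $W\to\infty$, because $\mathbb E(1/f)=1$. If $c$ is bounded, $1/f\le W$ and $\hat g=g$, the excess size is

$$
O\Big(\log n\,\sqrt{(H+\log n)/n}\Big).\tag{5}
$$

**Remark 2.** If coverage of at least $\tau$ suffices, replace the equalities in (2) and (4) by "$\ge$". The one-sided form of Theorem 1 holds. Theorem 2 holds with its $C_\alpha$ term replaced by $CW\sqrt{\delta_n}$, for a universal constant $C$.

### 2.6 Spline Features

Let $(X,Y)\in[0,1]^D$, with $\mu$ Lebesgue measure on the label coordinates. Divide the cube into $m^D$ equal cells, where $1\le m\le n$, and fix an integer $s\ge1$. Put $\kappa=1$ and $Q=m^s$.

Give $T$ one coordinate for each cell and each monomial $p$ of degree below $s$. This coordinate is $\lfloor Qp\rfloor$ on the cell, in local coordinates scaled to $[0,1]^D$, and zero elsewhere.

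**Corollary 1.** *Suppose $P$ has density $\exp\{A_1(x)+A_2(y)+\Lambda(x,y)\}$, with $A_1,A_2$ bounded and measurable and $\Lambda\in C^s([0,1]^D)$. Fix $W\ge\sup1/f$ and take $B=n^2$. Both conditional coverages are almost surely within $C\sqrt n\,m^{-s}$ of $\tau$, and*

$$
\mathbb E|\mathcal C(X_n)|\le V(P)+C\Big(\sqrt n\,m^{-s}+\sqrt{m^D/n}\,\log^{3/2}n+\|\hat g-g\|_1\Big).
$$

*The constant depends only on $P,s,W$ and $\alpha$.*

Choose $m^D\asymp n/\log^4n$ and a consistent $\hat g$. For $s>D/2$, the size is asymptotically optimal and both coverage errors are $n^{1/2-s/D}$ up to logarithms. For $s>D$, these errors are $o(n^{-1/2})$. This is possible because the cost of having many coefficients appears only in the size bound.

### 2.7 The Price of Exactness

Call a possibly randomized method *exact on $\mathcal M$* if it satisfies the first identity in (1) for every $P\in\mathcal M$.

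**Theorem 3.** *Let $\alpha<1/2$.*

1. *For all $n\ge2$ and $r,Q\ge1$, there are a model (3) and a law $P$ in it, with $g=1$ and $2\alpha\le f\le2$, such that every exact method has*
$$\mathbb E|\mathcal C(X_n)|\ge V(P)+c_\alpha\min\Big\{1,\sqrt{H/(n\log n)}\Big\}.$$
*Here $c_\alpha>0$ depends only on $\alpha$.*
2. *For every integer $K\ge2$, there are a model with $r=0$ and a law $P$ in it, with $c\le K$ and $V(P)\le1/K$, such that every exact method has $\mathbb E|\mathcal C(X_n)|\ge\tau(1-1/K)^n$.*

The proof is in Appendix A.6. Part 1 matches (5) within a factor of order $\log^{3/2}n$, including the dependence on the precision $Q$. Part 2 shows that the sample may also need to be as large as the density ratio $c$. Neither term in $\delta_n$ can be dropped.

## 3 RELATED WORK

The highest-density score used by SPICE comes from Izbicki et al. (2022). Ohn (2026) studies minimax rates for such sets, and Braun et al. (2026) learn them through volume minimization. These works condition on features. Sadinle et al. (2019) find optimal sets under label-conditional constraints in classification. Gibbs et al. (2025) and Bairaktari et al. (2025) obtain distribution-free coverage over finite-dimensional families of weights. They use the duality between coverage constraints and quantile regression, which we also use.

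The oracle (2) is an optimal transport problem with capacity constraints (Korman and McCann, 2015). The measure $\varphi P$ has prescribed marginals, is bounded by $P$, and pays cost $1/f$. If $Y$ is read as a parameter, (2) asks for a region that is both a credible set and a confidence set. Severini (1993) studies this asymptotically, and Müller and Norets (2016) study one-sided versions in specified parametric models.

Prediction by conditioning on a sufficient statistic is classical (Faulkenberry, 1973; Vovk et al., 2005; Hoff, 2023). Model (3) is a semiparametric odds-ratio model (Chen, 2007). Weighted permutation laws appear in Kalbfleisch (1978) and in the test of Berrett et al. (2020), and Harchaoui et al. (2024) study their limits. The first step of Lemma 1 is the entropy argument of Radhakrishnan (1997), in the weighted form of Cuckler and Kahn (2009).

To our knowledge, the construction (4), the balancing lemma and the resulting size bounds are new. We know of no earlier method that attains both identities in (1) at asymptotically optimal size for an unknown continuous distribution.

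## 4 DISCUSSION

CLOVE gives up two advantages of SPICE. It is randomized, and it solves a linear program for each candidate label.

Theorem 2 also assumes independent draws from $\Pi$. For $r=0$, approximate draws are available in polynomial time (Jerrum et al., 2004). If $\kappa=1$ and $T$ lists the cell indicators of a product partition, shuffling within feature classes and within label classes gives exact draws. For general $T$, including the splines of Corollary 1, we do not provide a polynomial-time sampler. By Remark 1, slow mixing can affect size but not validity.

Our results are theoretical, and we report no experiments. We do not claim that the dependence on $\Gamma$ is sharp.

## 5 CONCLUSION

Feature-conditional and label-conditional coverage can hold together, exactly, at asymptotically minimal size. In model (3) with bounded densities, the worst-case price of exactness is $\sqrt{H/n}$ up to logarithms. Fast sampling for spline features is the main remaining problem.

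# CLOVE: Supplementary Materials

## A PROOFS

Write $\mathcal G=(\mathcal S,\pi_1,\dots,\pi_B)$ and $j^*=\pi^*(i^*)$. The arrays $w$ and $\varphi$ are functions of $\mathcal G$, and $(X_n,Y_n)=(x_{i^*},y_{j^*})$. Brackets $\langle\cdot\rangle$ denote averages over $[B]\times[n]$.

### A.1 Proof of Theorem 1

**Part 1.** Exchangeability makes $\sigma$ independent of the shuffled sequence of pairs. The variables $(\mathcal G,b^*)$ are built from that sequence and independent randomness. So $i^*$ is uniform and independent of $(\mathcal G,b^*)$. The third constraint in (4) gives $\mathbb E[\varphi(b^*,i^*)\mid\mathcal G,b^*]=\tau$.

**Part 2.** For $P\in\mathcal M$, the ratio $c=dP/d(P_X\otimes P_Y)$ is $\kappa e^{\theta\cdot T}$ times a function of $x$ and a function of $y$. The two lists and $\pi^*$ have joint density

$$
\frac1{n!}\prod_ic(x_i,y_{\pi^*(i)})\tag{6}
$$

with respect to $P_X^n\otimes P_Y^n$ and counting measure. The one-variable factors do not depend on the pairing, and $e^{\theta\cdot t}$ is fixed by $\mathcal S$. Hence $\pi^*$ has law $\Pi$ given $\mathcal S$.

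Given $(\mathcal S,b^*)$, the $\pi_b$ are therefore i.i.d. from $\Pi$, so $b^*$ is independent of $\mathcal G$. In the setting of Remark 1, reversibility makes them i.i.d. given $(\mathcal S,\pi_0,b^*)$, with a law free of $b^*$. The same conclusion follows.

Thus $(b^*,i^*)$ is uniform on $[B]\times[n]$ given $\mathcal G$. So is $(b^*,j^*)$, because each $\pi_b$ is a bijection. The first two constraints in (4) give

$$
\mathbb E[\varphi(b^*,i^*)\mid\mathcal G,i^*]=\mathbb E[\varphi(b^*,i^*)\mid\mathcal G,j^*]=\tau .
$$

The first conditioning determines $X_n$ and the second determines $Y_n$. This proves (1).

**Part 3.** For any probability law $F_0$ and its tilts $F_u\propto e^{u\chi}F_0$,

$$\mathrm{KL}(F_1\|F_0)=\int_0^1u\operatorname{Var}_{F_u}(\chi)\,du\le\varepsilon^2/2.$$

Apply this to each calibration pair and to the law of $Y_n$ given $X_n=x$. By Pinsker's inequality, the laws of the data given $X_n=x$ under $P$ and $P'$ are within total variation $\varepsilon\sqrt n/2$. Now use Part 2 for $P'$. Conditioning on $Y_n$ is symmetric. ∎

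### A.2 Re-Pairing Recovers the Conditional Laws

Work under the assumptions of Theorem 2, with $C$ denoting universal constants. Put

$$R_i=\sum_jc(x_i,y_j),\qquad q_{ij}=c(x_i,y_j)/R_i .$$

**Lemma 1.** *For every $\Gamma\ge1$ and every fixed measurable $h$ with $|h|\le1$:*

1. $\mathbb E\sum_j|\hat M_{i^*j}-q_{i^*j}|\le C\sqrt{\delta_n}$ *and* $\mathbb E|n/R_{i^*}-1|\le C\sqrt{\delta_n}$.
2. $\mathbb E\sum_j(\hat M_{i^*j}-41\Gamma/n)_+\le C\sqrt{\delta_n}+P(c>\Gamma)$.
3. $\mathbb E\big|\sum_j\hat M_{i^*j}h(x_{i^*},y_j)\big|\le\mathbb E\big|\mathbb E[h\mid X]\big|+C\sqrt{\delta_n}$.

*The same statements hold with features and labels interchanged.*

*Proof.* The function $\Phi$ is increasing and concave, with $\Phi(0)=0$. It dominates both $\log(1+z)$ and $\min(1,z)$. Also $P(c<1/2)\le1/2$, so

$$\delta_n\ge\tfrac12\Phi\big(1/(2n)\big)\ge\frac{\log n}{4n}.\tag{7}$$

Let $M_{ij}=\Pi(\pi(i)=j)$. Put $p=M_{i^*j^*}$, $q=q_{i^*j^*}$, $c^*=c(X_n,Y_n)$ and

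$$
\mathcal D=\mathbb E\log(p/q)=\mathbb E\,\mathrm{KL}(M_{i^*\cdot}\|q_{i^*\cdot}).
$$

We first show that $\mathcal D\le100\,\delta_n$. Below, $\operatorname{Ent}$ denotes Shannon entropy.

*Step 1: upper bound on the entropy of the pairing.* Fix $\mathcal S$ and draw independent uniform times $U_i\in[0,1]$. Visit the rows in decreasing order of $U_i$. Let row $i$ choose an unused column with probability proportional to $M_{ij}$, stopping if none has positive weight. A pairing $\pi$ in the support of $\Pi$ is produced with probability

$$\prod_i\frac{M_{i\pi(i)}}{N_i},\qquad N_i=\sum_{l:U_l\le U_i}M_{i\pi(l)}.$$

Gibbs' inequality bounds the entropy of $\Pi$ by $\sum_i\mathbb E\log(N_i/M_{i\pi(i)})$. Given $\pi$ and $U_i=u$, the mean of $N_i$ is $z+u(1-z)$, where $z=M_{i\pi(i)}$. Moreover,

$$\int_0^1\log\big(z+u(1-z)\big)\,du=-1+\zeta(z),\qquad \zeta(z)=\frac{z\log(1/z)}{1-z},$$

with $\zeta(1)=1$. Jensen's inequality gives

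$$
\tfrac1n\operatorname{Ent}(\pi^*\mid\mathcal S)\le\mathbb E\log(1/p)-1+\mathbb E\zeta(p).\tag{8}
$$

We have $\zeta\le1$. Also $\zeta(z)=z\log(1/z)+z\zeta(z)\le\Phi(z)$, since $z\le(1+z)\log(1+z)$.

*Step 2: lower bound on that entropy.* Let $\mathcal L$ be the density of the two lists, obtained by summing (6) over pairings. Then $\mathbb E\log\mathcal L\ge0$, since it is a relative entropy. By (6),

$$
\operatorname{Ent}(\pi^*\mid\text{lists})=\log n!+\mathbb E\log\mathcal L-n\,\mathbb E\log c^*\ge n\big(\log n-1-\mathbb E\log c^*\big).
$$

Revealing $t$ lowers this entropy by at most $H$. Combining with (8),

$$\mathbb E\log(1/p)\ge\log n-\mathbb E\log c^*-H/n-\mathbb E\zeta(p).$$

Given the test pair, $R_{i^*}$ has mean $c^*+n-1$. Hence $\mathbb E\log(1/q)\le\mathbb E\log(n+c^*)-\mathbb E\log c^*$. Subtracting,

$$
\mathcal D\le H/n+\mathbb E\log(1+c^*/n)+\mathbb E\zeta(p)\le\delta_n+\mathbb E\zeta(p).\tag{9}
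$$

In particular, $\mathcal D$ is finite.

*Step 3: one row.* Let $\mathbb E_0$ refer to the product law $P_X\otimes P_Y^n$. The actual law of $(x_i,y_1,\dots,y_n)$ has density $R_i/n$ with respect to it. Put $\beta(x)=\mathbb E[\min(1,c/n)\mid X=x]$, so that $\mathbb E\beta(X)\le\delta_n$.

Under $P_Y$, the variable $c(x,\cdot)\mathbf 1\{c>n\}$ has mean at most $\beta(x)$. The variable $c(x,\cdot)\mathbf 1\{c\le n\}$ has second moment at most $n\beta(x)$. Splitting $c$ in this way gives

$$
\mathbb E_0\Big|\frac1n\sum_j(ch)(x_i,y_j)-\mathbb E[h\mid X=x_i]\Big|\le\sqrt{\delta_n}+2\delta_n.\tag{10}
$$

If $\beta(x)\le1/4$, the truncated variable has mean at least $3/4$. Chebyshev's inequality then gives $\mathbb P_0[R_i<n/2\mid x_i=x]\le16\beta(x)$. This bound is trivial for larger $\beta(x)$. After changing measure,

$$\mathbb P[R_{i^*}<n/2]\le8\delta_n.$$

*Step 4: closing the estimate.* Since $\mathbb E(q/p)\le1$, the nonnegative variable $\log(p/q)-1+q/p$ has mean at most $\mathcal D$. It exceeds $2$ when $p>e^3q$. As $q=c^*/R_{i^*}$ and $2e^3<41$,

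$$
\mathbb P[p>41c^*/n]\le\mathcal D/2+8\delta_n.\tag{11}
$$

Using $\zeta\le\min(1,\Phi)$ and $\Phi(41z)\le41\Phi(z)$, we obtain $\mathbb E\zeta(p)\le\mathcal D/2+49\delta_n$. Now (9) gives $\mathcal D\le100\,\delta_n$.

*Step 5: conclusions.* The $\pi_b$ are i.i.d. given $\mathcal S$, so

$$\mathbb E\sum_j|\hat M_{i^*j}-M_{i^*j}|\le\sqrt{n/B}=n^{-1/2}\le C\sqrt{\delta_n}$$

by (7). We may therefore replace $\hat M$ by $M$ throughout.

Pinsker's inequality proves the first half of Part 1. The second half is (10) with $h=1$, because $\mathbb E|n/R_i-1|=\mathbb E_0|1-R_i/n|$. For Part 2, the expected sum is at most $\mathbb P[p>41\Gamma/n]$, and (11) applies. Part 3 follows from Part 1, (10), and

$$\mathbb E\Big|\sum_jq_{ij}h(x_i,y_j)\Big|=\mathbb E_0\Big|\frac1n\sum_j(ch)(x_i,y_j)\Big|.$$

Finally, (6) is symmetric under interchanging the lists and inverting the pairing. ∎

### A.3 Exact Balancing Is Cheap

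This lemma is deterministic. Fix any $\pi_1,\dots,\pi_B$ and arrays $w,\varphi^\circ$ with entries in $[0,1]$. Put $h=\tau-\varphi^\circ$ and define

$$
d_1=\frac1n\sum_i\Big|\frac1B\sum_bh(b,i)\Big|+\frac1n\sum_j\Big|\frac1B\sum_bh(b,\pi_b^{-1}(j))\Big|,\qquad
d_2=\max_b\Big|\frac1n\sum_ih(b,i)\Big|.
$$

For $\Gamma\ge1$, let $\eta_i=\sum_j(\hat M_{ij}-\Gamma/n)_+$ and $\eta=\frac1n\sum_i\eta_i$.

**Lemma 2.** *For every $\varepsilon\in(0,1]$, the minimum of $\langle\varphi w\rangle$ over arrays in $[0,1]$ satisfying (4) is at most*

$$
\langle\varphi^\circ w\rangle+C_\alpha\big(\varepsilon+\eta+\Gamma\log(e/\varepsilon)\,d_1+d_2\big).
$$

*Proof.* Let $a=\min(\alpha,\tau)$ and $\rho(z)=\tau z_++\alpha z_-=\max_{-\alpha\le k\le\tau}kz$. Call $(b,i)$ an *edge*, with row $i$ and column $j=\pi_b(i)$. By linear programming duality, the minimum equals

$$
\tau\langle w\rangle-\min_z\langle\rho(w-z)\rangle,\qquad z(b,i)=s_b+u_i-v_j,\tag{12}
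$$

where the $s_b,u_i,v_j$ are arbitrary reals. The optimal potentials $u_i,v_j$ may be very large. We will compress them to a bounded range while barely increasing the loss.

*Step 1: normalization.* Fix a minimizer, with $\sum u_i=\sum v_j$. Comparing with the constants $0$ and $1$ gives $\langle\rho(w-z)\rangle\le a$. Since $\rho\ge a|\cdot|$, we have $\langle|z|\rangle\le2$. The mean of $z$ over pairing $b$ is $s_b$, so

$$\frac1B\sum_b|s_b|\le2.$$

Call a pairing and its edges *wild* if $|s_b|>16/a$, and *tame* otherwise. At most a fraction $a/8$ of the pairings are wild.

Set $R_0=1+16/a$, $L=5R_0/a$ and $\gamma=a/(168\Gamma)$.

*Step 2: compression.* Let $\mathcal K$ be the set of reals lying within distance $L$ of at least $\gamma n$ of the $v_j$. Define

$$
\lambda(x)=\min\{1,\ \varepsilon\exp(\operatorname{dist}(x,\mathcal K)/L)\},\qquad
\Psi(x)=\int_0^x(1-\lambda),
$$

with $\lambda=1$ if $\mathcal K$ is empty. A point with $\lambda<1$ lies within $L\log(e/\varepsilon)$ of at least $\gamma n$ of the $v_j$. Integrating this count bounds the measure of $\{\lambda<1\}$, and gives

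$$
\|\Psi\|_\infty\le2L\log(e/\varepsilon)/\gamma.\tag{13}
$$

On each edge put

$$\xi=u_i-v_j,\qquad\xi'=\Psi(u_i)-\Psi(v_j),\qquad\Delta=\xi-\xi'=\int_{v_j}^{u_i}\lambda .$$

Then $\xi'$ lies between $0$ and $\xi$. Let $z'=s_b+\xi'$ and $G=\rho(w-z)-\rho(w-z')$. We claim

$$
\langle G\rangle\ge-7L(\varepsilon+\eta).\tag{14}
$$

Call an edge *short* if $|\xi|\le L$ and *long* otherwise.

*Step 3: tame edges.* Here $|w-s_b|\le R_0$. The function $x\mapsto\rho(w-s_b-x)$ is $1$-Lipschitz. Outside $[-R_0,R_0]$, it increases with $|x|$ at rate at least $a$. Hence $G\ge a|\Delta|-2\omega$, where $\omega$ is the length of $[|\xi'|,|\xi|]\cap[0,R_0]$.

Always $\omega\le|\Delta|$. On a long edge, either $\omega=0$, or $|\Delta|\ge L-R_0\ge4R_0/a$ and so $2\omega\le a|\Delta|/2$. Every tame edge therefore satisfies

$$G\ge\tfrac a2|\Delta|-2|\Delta|\mathbf 1_{\rm short}.$$

*Step 4: wild edges.* Note that $w-z'=(w-z)+\Delta$. Suppose $s_b>16/a$. If $\xi\le0$, then $w-z'\le w-z$. If $\xi>0$, both residuals are negative. In either case $(w-z')_+\le(w-z)_+$. The identity $\rho(x)=x_+-\alpha x$ gives $G\ge\alpha\Delta$.

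If $s_b<-16/a$, the symmetric argument with $\rho(x)=x_-+\tau x$ gives $G\ge-\tau\Delta$.

The mean of $\Delta$ over a pairing is the same number $\bar\Delta$ for every $b$, because each pairing uses every row and column once. Each wild pairing thus has mean $G$ at least $-|\bar\Delta|$. Each tame pairing has mean $|\Delta|$ at least $|\bar\Delta|$. At least half the pairings are tame, so

$$\langle G\mathbf 1_{\rm wild}\rangle\ge-\tfrac a8|\bar\Delta|\ge-\tfrac a4\langle|\Delta|\mathbf 1_{\rm tame}\rangle .$$

Together with Step 3, this yields

$$
\langle G\rangle\ge\tfrac a4\langle|\Delta|\mathbf 1_{\rm tame}\rangle-2\langle|\Delta|\mathbf 1_{\rm short}\rangle.\tag{15}
$$

*Step 5: accounting by rows.* The function $\log\lambda$ is $(1/L)$-Lipschitz. So in row $i$, short edges have $|\Delta|\le3L\lambda(u_i)$ and long edges have $|\Delta|\ge L\lambda(u_i)/3$.

Let $\phi_i$ be the fraction of short edges in row $i$. At least a fraction $1/2-\phi_i$ are tame and long. By (15),

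$$
\langle G\rangle\ge\frac Ln\sum_i\lambda(u_i)\Big(\frac a{24}-7\phi_i\Big).
$$

If $u_i\in\mathcal K$, then $\lambda(u_i)=\varepsilon$ and the summand is at least $-7\varepsilon$. Otherwise, the short edges of row $i$ reach fewer than $\gamma n$ columns. Then $\phi_i\le\gamma\Gamma+\eta_i=a/168+\eta_i$, and the summand is at least $-7\eta_i$. This proves (14).

*Step 6: conclusion.* Since $-\alpha\le h\le\tau$,

$$
\langle\rho(w-z')\rangle\ge\langle h(w-z')\rangle\ge\langle hw\rangle-\|\Psi\|_\infty d_1-2d_2 .
$$

Substitute this, (13) and (14) into (12). ∎

### A.4 Proof of Theorem 2

Let $\varphi^\circ(x,y)\in[0,1]$ be any rule whose two conditional coverages are almost surely within $\sqrt{\delta_n}$ of $\tau$. We prove the bound with $\iint\varphi^\circ\,dP_X\,d\mu$ in place of $V(P)$. Taking the infimum over the rules in (2) then gives the theorem.

Let $f^*$ and $w^*$ denote the conditional density and the cost at the test pair. Since $f>0$,

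$$\mathbb E|\mathcal C(X_n)|=\mathbb E[\varphi(b^*,i^*)/f^*],\qquad
\iint\varphi^\circ\,dP_X\,d\mu=\mathbb E[\varphi^\circ(X_n,Y_n)/f^*].$$

Regard $\varphi^\circ$ as an array by evaluating it at $(x_i,y_{\pi_b(i)})$. As $(b^*,i^*)$ is uniform given $\mathcal G$, the difference of the two sizes is at most

$$
\mathbb E|w^*-1/f^*|+\mathbb E\big[\langle\varphi w\rangle-\langle\varphi^\circ w\rangle\big].\tag{16}
$$

**The cost error.** Before truncation at $W$, the ratio of the cost to $1/f^*$ is

$$
\frac{q_{i^*j^*}}{\hat M_{i^*j^*}}\cdot\frac{R_{i^*}}n\cdot\frac{g(Y_n)}{\hat g(Y_n)}.
$$

The map $x\mapsto\min(W,e^x)$ is $W$-Lipschitz with values in $[0,W]$. Also $\min(1,|\log z|)\le2|z-1|$. Therefore

$$
|w^*-\min(W,1/f^*)|\le2W\Big(\Big|\frac{q_{i^*j^*}}{\hat M_{i^*j^*}}-1\Big|+\Big|\frac n{R_{i^*}}-1\Big|+\Big|\frac{\hat g(Y_n)}{g(Y_n)}-1\Big|\Big).
$$

Given $(\mathcal G,i^*)$, the column $j^*$ has law $\hat M_{i^*\cdot}$. By Lemma 1(1), the first two terms have expectation at most $C\sqrt{\delta_n}$. The third has expectation $\|\hat g-g\|_1$. Thus

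$$\mathbb E|w^*-1/f^*|\le CW\sqrt{\delta_n}+2W\|\hat g-g\|_1+\mathbb E(1/f-W)_+ .$$

**The balancing error.** Apply Lemma 2 to $w/W$, with $41\Gamma$ in place of $\Gamma$ and $\varepsilon=\sqrt{\delta_n}$. Lemma 1 gives

$$\mathbb Ed_1\le C\sqrt{\delta_n},\qquad\mathbb E\eta\le C\sqrt{\delta_n}+P(c>\Gamma).$$

Each $(\mathcal S,\pi_b)$ has the law of $(\mathcal S,\pi^*)$, so each pairing is an i.i.d. sample from $P$. Hoeffding's maximal inequality and (7) give

$$\mathbb Ed_2\le\sqrt{\delta_n}+\sqrt{\log(2B)/(2n)}\le C\sqrt{\delta_n}.$$

Substituting in (16) completes the proof. ∎

**Proof of Remark 2.** Appendix A.1 applies with inequalities. Let $\varphi^\circ$ have both conditional coverages at least $\tau$. Apply Lemma 1(3) to $\varphi^\circ-\mathbb E[\varphi^\circ\mid X]$, and its column version to $\varphi^\circ-\mathbb E[\varphi^\circ\mid Y]$. The expected average deficits in the first two constraint families are at most $C\sqrt{\delta_n}$. In the third family, the expected deficit is at most $n^{-1/2}$.

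Remove each deficit by raising entries, which cannot violate another constraint. The objective increases by at most $W$ times the sum of the three average deficits. Use this bound in place of Lemma 2. ∎

### A.5 Proof of Corollary 1

On each cell, Taylor's theorem approximates $\Lambda$ within $Cm^{-s}$ by a polynomial whose coefficients in local coordinates are bounded. Rounding adds at most $C/Q$. Hence $P\propto e^\chi P'$ with $P'\in\mathcal M$ and $|\chi|\le\varepsilon=Cm^{-s}$. Theorem 1(3) gives the coverage bound.

Under $P'$, the ratio $c$ is bounded uniformly in $m$. So $\delta_n\le Cm^D\log n/n$, and $\log(e/\delta_n)\le C\log n$ by (7). We may assume $\delta_n\le1$ and $\varepsilon\sqrt n\le1/2$, since otherwise the size bound is trivial.

A rule feasible in (2) for $P$ has conditional coverages under $P'$ within $\varepsilon/2\le\sqrt{\delta_n}$ of $\tau$. Appendix A.4 therefore applies to it under $P'$, with a constant $\Gamma$. Passing between $P$ and $P'$ changes that rule's size, $\|\hat g-g\|_1$ and $\mathbb E(1/f-W)_+$ by $O(\varepsilon)$. It changes $\mathbb E|\mathcal C(X_n)|$ by at most the total variation distance $\varepsilon\sqrt n/2$. ∎

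### A.6 Proof of Theorem 3

We begin with the classical completeness argument. Let $\bar\varphi$ be the probability, given the $n$ pairs, that an exact method includes $Y_n$. Fix $P\in\mathcal M$. Its tilt by $\exp\{A_1(x)+A_2(y)+\theta\cdot T\}$ lies in $\mathcal M$ for all bounded measurable $A_1,A_2$ and all $\theta$. Hence, for every bounded measurable $A_0$,

$$
\mathbb E_P\Big[(\bar\varphi-\tau)\,A_0(X_n)\exp\Big\{\sum_iA_1(X_i)+\sum_iA_2(Y_i)+\theta\cdot t\Big\}\Big]=0.
$$

These bounded multipliers include $1$ and are closed under products. The monotone class theorem gives

$$
\mathbb E[\bar\varphi\mid\mathcal F]=\tau,\tag{17}
$$

where $\mathcal F$ is generated by $X_n$, the two empirical marginals and $t$.

Both examples below have labels in $[0,1]$ and take $\kappa=f$, so that $P\in\mathcal M$ with $\theta=0$.

**Part 1.** Put $\ell=1+\lfloor\log_{n+1}Q\rfloor$ and $K=\min(n,r\ell)$. Let $X=(k,s)$ be uniform on $[K]\times\{0,1\}$, and call $k$ its group. Let $S_0,S_1$ be the two halves of $[0,1]$. Call a pair a *hit* if $y\in S_s$. Set $f=2\tau$ on hits and $f=2\alpha$ otherwise.

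Then $g=1$. The set $S_s$ has both conditional coverages equal to $\tau$, so $V(P)\le1/2$.

Assign each group its own pair (coordinate of $T$, digit $d\in\{0,\dots,\ell-1\}$). On a hit in that group, let that coordinate equal $(n+1)^d\le Q$. Let all other values of $T$ be zero. Read in base $n+1$, the total $t$ gives the number of hits in every group.

Let $N$ be the number of observations in the test group, including the test pair, and let $\hat p$ be their fraction of hits. Both are $\mathcal F$-measurable. Hits are i.i.d. Bernoulli$(\tau)$ and independent of the features. So, given $(N,\hat p)$, the test pair is a hit with probability $\hat p$. By (17),

$$\mathbb E[\bar\varphi\,\mathbf 1_{\rm miss}\mid N,\hat p]\ge(\tau-\hat p)_+ .$$

Consequently,

$$
\mathbb E|\mathcal C(X_n)|=\mathbb E[\bar\varphi/f]\ge\frac12+\Big(\frac1{2\alpha}-\frac1{2\tau}\Big)\mathbb E(\tau-\hat p)_+ .
$$

Given $N$, the variable $Z=N(\hat p-\tau)$ is a centered binomial. It has $\mathbb EZ^2=N\alpha\tau$ and $\mathbb EZ^4\le4N^2\alpha\tau$. Hölder's inequality gives

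$$\mathbb EZ_-=\tfrac12\mathbb E|Z|\ge\tfrac12(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\alpha\tau\sqrt N/4 .$$

Since $\mathbb EN\le2n/K$, Jensen's inequality yields $\mathbb E(\tau-\hat p)_+\ge\frac{\alpha\tau}4\sqrt{K/(2n)}$. Finally, $2\ell\ge\log_{n+1}(nQ+1)$, so $r\ell\ge H/(4\log n)$. This proves Part 1.

**Part 2.** Let $X$ be uniform on $[K]$, and split $[0,1]$ into equal intervals $S_1,\dots,S_K$. Set $f(\cdot\mid x)=\tau K$ on $S_x$ and $\alpha K/(K-1)$ elsewhere. Then $g=1$ and $c\le K$. The set $S_x$ shows that $V(P)\le1/K$.

Let $E$ be the event that none of the $n$ labels lies in $S_{X_n}$. It belongs to $\mathcal F$ and has probability $\alpha(1-1/K)^{n-1}$. By (17),

$$
\mathbb E|\mathcal C(X_n)|\ge\mathbb E[\bar\varphi\,\mathbf 1_E/f]=\frac{K-1}{\alpha K}\,\tau\,\mathbb P(E)=\tau(1-1/K)^n.\qquad∎
$$
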